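\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of the Equilibrium Payoff Theorem for $2\times2$
Zero-Sum Games with Commitments and Noisy Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof is given of the theorem of Sun, Perlaza, and
Jean-Marie on $2\times2$ zero-sum games in which a leader commits to a mixed
strategy and a follower sees the leader's action through a binary channel. The
theorem asserts that an equilibrium exists and identifies its payoff. When the
matrix has no saddle point, the proof expands the payoff around the follower's
equalizing strategy. The leader's objective then becomes a constant plus two
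V-shaped functions, one per channel output, and such a sum is smallest at one
of the two vertices. All channels are treated at once, and no result from game
theory is assumed. The same identity yields a closed form for what the
follower gains from the observation.
\end{abstract}

\section{Introduction}

In a zero-sum game (ZSG), a player can announce an optimal mixed strategy at
no cost, but may lose by revealing the action drawn from it. Between these two
situations lies the one in which a leader announces its strategy and a
follower also receives a noisy copy of the action. For two actions per player
and a binary channel, Sun, Perlaza, and Jean-Marie~\cite{SPJ} showed that the
leader has little to compute. If the matrix has a saddle point, a pure
commitment is optimal. Otherwise, it suffices to compare two commitments, each
of which leaves the follower indifferent after one of the channel outputs.
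This paper derives the latter fact from a single identity.

\subsection{Previous Works}

Imperfect observation of an opponent has been modeled through
informants~\cite{Wallmeier}, noisy pure commitments~\cite{Bagwell}, and
espionage~\cite{SolanYariv}. The model and the theorem considered here are
those of~\cite{SPJ}. That paper imports a classification of the Nash
equilibria (NEs) of $2\times2$ ZSGs from~\cite{Sun}, devotes three lemmas to
the follower's best responses, and defers the proofs of existence and of the
payoff formula to Appendices A and B of the report~\cite{Report}. (The report
was not available for the present work, so no line-by-line comparison with it
is made.) Athanasakos and Perlaza~\cite{AP} later obtained existence and
payoff bounds for larger action sets and channels with Lebesgue densities, a
class that excludes binary channels.

The ingredients used below are classical. The alternative between a saddle
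point and an equalizing strategy (Lemma~\ref{LemClassical}) is found
in~\cite{vNM}. Identity~\eqref{EqKey} is an output-by-output version of the
folklore factorization of a $2\times2$ payoff around its mixed NE. Locating an
optimum at a corner of a piecewise affine function is the graphical method for
matrix games~\cite{LuceRaiffa}, also familiar from minimax hypothesis
testing~\cite{Poor}. The V-shaped function in~\eqref{EqG} is the loss used in
quantile regression~\cite{KB}.

\subsection{Contributions}

The main contribution is a proof of both theorems of~\cite{SPJ}, for every
payoff matrix and every binary channel. A direct use of the graphical method
draws one line for each of the follower's four decision rules, finds those on
the upper envelope, and examines their slopes. The outcome depends on the
orientation of the matrix and of the channel. Expanding around the equalizing
strategy removes these steps, because each output then contributes a
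nonnegative term with a known zero. No best response is identified, no slope of
the envelope is computed, and the two candidate commitments are never ordered.
Neither the minimax theorem nor the classification in~\cite{Sun} is used, and
existence needs no separate argument.

As a by-product, the gain due to the observation is obtained in closed form.
The bounds on the equilibrium payoff in~\cite{SPJ}, together with their
equality conditions, follow in a few lines.

\section{Game Formulation}

Each player has two actions, $a_1$ and $a_2$. If Player~1 (the follower) plays
$a_i$ and Player~2 (the leader) plays $a_j$, the payoff is the entry $u_{i,j}$
of a real $2\times2$ matrix $\mathbf{u}$. The follower maximizes it and the
leader minimizes it.

The leader publicly commits to playing $a_1$ with probability $p\in[0,1]$.
Write $p_1=p$ and $p_2=1-p$. When the leader plays $a_j$, the follower
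receives the output $k\in\{1,2\}$ with probability $w_{k,j}\geqslant0$, where
$w_{1,j}+w_{2,j}=1$. It then plays $a_1$ with probability $q_k$. For a
strategy $q=(q_1,q_2)\in[0,1]^2$, the expected payoff is
\begin{equation}\label{EqV}
v(q,p)=\sum_{k=1}^{2}\sum_{j=1}^{2}p_j\,w_{k,j}
\bigl(q_k u_{1,j}+(1-q_k)u_{2,j}\bigr).
\end{equation}
In the notation of~\cite{SPJ}, $p=P_{A_2}(a_1)$,
$w_{k,j}=P_{\tilde A_2|A_2=a_j}(a_k)$, and $q_k=P_{A_1|\tilde A_2=a_k}(a_1)$.

\subsection{Equilibrium}

Against a follower who responds optimally, the commitment $p$ yields
\begin{equation}\label{EqVhat}
\hat v(p)=\max_{q\in[0,1]^2}v(q,p).
\end{equation}
The maximum is attained, since $v$ is affine in $q$.

\begin{definition}[Equilibrium~\cite{SPJ}]
A pair $(q^\dagger,p^\dagger)$ is an equilibrium if $p^\dagger$ minimizes
$\hat v$ on $[0,1]$ and $q^\dagger$ maximizes $v(\cdot,p^\dagger)$ on
$[0,1]^2$.
\end{definition}

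Thus, an equilibrium exists as soon as $\hat v$ attains its minimum, and all
equilibria then have the payoff $v^\dagger=\min_p\hat v(p)$.

\section{Preliminaries}

A follower who ignores the output and plays $a_1$ with probability $t$ obtains
the payoff of the game without observations,
\begin{equation}\label{EqU}
u(t,p)=v\bigl((t,t),p\bigr)
=\sum_{j=1}^{2}p_j\bigl(t u_{1,j}+(1-t)u_{2,j}\bigr).
\end{equation}
Consider the differences
\begin{align*}
\alpha&=u_{1,1}-u_{2,1}, & \beta&=u_{2,2}-u_{1,2},\\
\gamma&=u_{1,1}-u_{1,2}, & \delta&=u_{2,2}-u_{2,1}.
\end{align*}
The two cases in~\cite{SPJ} are the condition
\begin{equation}\label{EqMixed}
\alpha\beta>0\quad\text{and}\quad\gamma\delta>0,
\end{equation}
and its negation. The following classical lemma gives their meaning.

\begin{lemma}\label{LemClassical}
$(a)$ If \eqref{EqMixed} holds, then $\tau=\delta/(\gamma+\delta)$ lies in
$(0,1)$ and is equalizing, that is, $u(\tau,p)$ does not depend on $p$.
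$(b)$ If \eqref{EqMixed} fails, then $\mathbf{u}$ has a saddle point, that is,
an entry that is minimal in its row and maximal in its column.
\end{lemma}

\begin{IEEEproof}
$(a)$ The numbers $\gamma$ and $\delta$ have the same sign, and the
coefficient of $p$ in $u(\tau,p)$ is $\tau\gamma-(1-\tau)\delta=0$.

$(b)$ If $\alpha\beta\leqslant0$, one row is entrywise at least the other;
take its smallest entry. If $\gamma\delta\leqslant0$, one column is entrywise
at most the other; take its largest entry.
\end{IEEEproof}

Let $u^\star$ denote the constant $u(\tau,p)$ in case $(a)$, and the saddle
entry in case $(b)$.

\section{Main Results}

\subsection{Characterization of the Equilibria}

The coefficient of $q_k$ in \eqref{EqV} is the affine function
\begin{equation}\label{EqS}
s_k(p)=\alpha w_{k,1}\,p-\beta w_{k,2}\,(1-p).
\end{equation}
Under \eqref{EqMixed}, it satisfies
$s_k(0)s_k(1)=-\alpha\beta w_{k,1}w_{k,2}\leqslant0$, so there is a
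$P^{(k)}\in[0,1]$ with
\begin{equation}\label{EqP}
s_k\bigl(P^{(k)}\bigr)=0.
\end{equation}
This is the indifference equation that defines $P^{(k)}$ in~\cite{SPJ}. Its
solution is unique unless $w_{k,1}=w_{k,2}=0$, in which case any point of
$[0,1]$ may be chosen. The following theorem combines Theorems~1 and~2
of~\cite{SPJ}.

\begin{theorem}[Existence and Equilibrium Payoff]\label{ThMain}
For every matrix $\mathbf{u}$ and every binary channel, an equilibrium exists.
If \eqref{EqMixed} holds, every equilibrium has the payoff
\begin{equation}\label{EqMainMixed}
v^\dagger=\min\bigl\{\hat v\bigl(P^{(1)}\bigr),\,
\hat v\bigl(P^{(2)}\bigr)\bigr\}.
\end{equation}
Otherwise, every equilibrium has the payoff
\begin{equation}\label{EqMainPure}
v^\dagger=\min_{j}\max_{i}u_{i,j}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Suppose that \eqref{EqMixed} holds. By Lemma~\ref{LemClassical}$(a)$,
expanding the affine function $v(\cdot,p)$ around $(\tau,\tau)$ gives
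\begin{equation}\label{EqKey}
v(q,p)=u^\star+(q_1-\tau)s_1(p)+(q_2-\tau)s_2(p).
\end{equation}
Maximizing over $q_1$ and $q_2$ separately yields
\begin{align}
\hat v(p)&=u^\star+g_1(p)+g_2(p),\quad\text{where}\label{EqSum}\\
g_k(p)&=\max\bigl\{(1-\tau)s_k(p),\,-\tau s_k(p)\bigr\}.\label{EqG}
\end{align}
Since $0<\tau<1$ and $s_k$ is affine with a zero at $P^{(k)}$, the function
$g_k$ is V-shaped: it is nonnegative, vanishes at $P^{(k)}$, and is affine on
each side of that point. Hence, moving $p$ from outside the segment joining
$P^{(1)}$ and $P^{(2)}$ to the nearer endpoint increases neither $g_1$ nor
$g_2$. On the segment, $g_1+g_2$ is affine. Therefore $\hat v$ attains its
minimum at an endpoint, which proves existence and \eqref{EqMainMixed}.

Suppose that \eqref{EqMixed} fails, and let $u_{r,c}$ be a saddle point from
Lemma~\ref{LemClassical}$(b)$. The follower secures $u_{r,c}$ by always
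playing $a_r$, so $\hat v\geqslant u_{r,c}$. At the pure commitment to $a_j$,
the value of $\hat v$ is $\max_i u_{i,j}$, which equals $u_{r,c}$ when $j=c$.
Therefore $\hat v$ attains its minimum at a pure commitment, which proves
existence and \eqref{EqMainPure}.
\end{IEEEproof}

Each inequality in \eqref{EqMixed} has one role. The first places the vertices
$P^{(k)}$ in $[0,1]$. The second places $\tau$ in $(0,1)$, which makes the
functions $g_k$ nonnegative. The number of outputs plays no role: for a
channel with $n$ outputs, \eqref{EqSum} has $n$ V-shaped terms, their sum is
affine between consecutive vertices, and the same argument gives
$v^\dagger=\min_{k\leqslant n}\hat v(P^{(k)})$.

\subsection{Relevance of Noisy Observations}

The constant $u^\star$ is the NE payoff of the game without observations.
Indeed, a saddle point is a pure NE. Under \eqref{EqMixed}, the strategy
$p^\star=\beta/(\alpha+\beta)$ cancels the coefficient $\alpha p-\beta(1-p)$
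of $t$ in \eqref{EqU}, so both players are indifferent at $(\tau,p^\star)$.
Thus, $v^\dagger-u^\star$ is what the follower gains from the observation.

To compute this gain, let $d_k=\alpha w_{k,1}+\beta w_{k,2}$ and
\begin{equation*}
\theta=w_{1,1}w_{2,2}-w_{1,2}w_{2,1}=w_{1,1}-w_{1,2}.
\end{equation*}
The mutual information between input and output vanishes for all commitments
exactly when $\theta=0$. The channel is a deterministic bijection exactly when
$|\theta|=1$. Exchanging the labels of the outputs changes the sign of
$\theta$ and leaves $\hat v$ unchanged.

\begin{corollary}[Closed Form]\label{CorClosed}
Assume \eqref{EqMixed}. If $\theta=0$, then $v^\dagger=u^\star$. Otherwise,
with the outputs labeled so that $\alpha\theta>0$,
\begin{equation}\label{EqClosed}
v^\dagger=u^\star+\alpha\beta\,|\theta|\,
\min\left\{\frac{\tau}{|d_1|},\frac{1-\tau}{|d_2|}\right\}.
\end{equation}
\end{corollary}

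\begin{IEEEproof}
If $\theta=0$, then $w_{k,1}=w_{k,2}$ for both $k$, so both nonnegative terms
$g_k$ in \eqref{EqSum} vanish at $p^\star$. Otherwise,
$(w_{k,1},w_{k,2})\neq(0,0)$ for both $k$, so $d_k$ is nonzero and has the
sign of $\alpha$. Then $P^{(k)}=\beta w_{k,2}/d_k$ and
$1-P^{(k)}=\alpha w_{k,1}/d_k$, whence
\begin{equation*}
s_2\bigl(P^{(1)}\bigr)=-\frac{\alpha\beta\theta}{d_1}<0,\qquad
s_1\bigl(P^{(2)}\bigr)=\frac{\alpha\beta\theta}{d_2}>0.
\end{equation*}
Substituting into \eqref{EqG}, \eqref{EqSum}, and \eqref{EqMainMixed} gives
\eqref{EqClosed}.
\end{IEEEproof}

The following corollary recovers the comparisons of equilibrium payoffs made
in~\cite{SPJ}.

\begin{corollary}[Bounds]\label{CorBounds}
For every matrix and every binary channel,
\begin{equation*}
u^\star\leqslant v^\dagger\leqslant\min_j\max_i u_{i,j}.
\end{equation*}
The lower bound is attained if and only if \eqref{EqMixed} fails or
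$\theta=0$. The upper bound is attained if \eqref{EqMixed} fails or
$|\theta|=1$.
\end{corollary}

\begin{IEEEproof}
The upper bound holds because it equals $\min\{\hat v(0),\hat v(1)\}$. If
\eqref{EqMixed} fails, the proof of Theorem~\ref{ThMain} shows that all three
quantities equal the saddle entry. If \eqref{EqMixed} holds, the claims on the
lower bound follow from Corollary~\ref{CorClosed}, as the last term in
\eqref{EqClosed} is positive. If moreover $|\theta|=1$, then
$\{P^{(1)},P^{(2)}\}=\{0,1\}$, and \eqref{EqMainMixed} equals the upper bound.
\end{IEEEproof}

\section{Examples}

The two examples of~\cite{SPJ} use $w_{1,1}=w_{2,2}=0.9$ and can be solved by
hand. The matrix $\mathbf{u}=(-8,6;\,2,-2)$ satisfies \eqref{EqMixed}, with
$\tau=2/9$ and $u^\star=-2/9$. Here $s_1(p)=0.8-9.8p$ and $s_2(p)=7.2-8.2p$,
so $P^{(1)}=4/49$ and $P^{(2)}=36/41$. By \eqref{EqSum},
\begin{align*}
\hat v\bigl(P^{(1)}\bigr)&=-\frac29+\frac79\cdot\frac{320}{49}=\frac{34}{7},\\
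\hat v\bigl(P^{(2)}\bigr)&=-\frac29+\frac29\cdot\frac{320}{41}=\frac{62}{41}.
\end{align*}
The leader commits to $p=36/41$, and $v^\dagger=62/41$ lies strictly between
the bounds $-2/9$ and $2$ of Corollary~\ref{CorBounds}.

For $\mathbf{u}=(-5,1;\,-6,3)$, the first column is entrywise smaller than the
second, so its largest entry is a saddle point. The leader commits to $a_1$,
and $v^\dagger=-5$ for every channel.

\end{document}
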